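# A Short Proof of Convergence for the Replicator Dynamic in Generic Two-Player Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cressman and Schlag showed that, in a generic finite two-player game of perfect information without chance moves, every interior trajectory of the replicator dynamic converges to a Nash equilibrium. We give a short, self-contained proof. One differential inequality shows that all pairs of strategies whose frequencies have infinite time integral produce the same outcome. It follows that the trajectory has finite length, and hence a limit.

**Keywords:** perfect information, backwards induction, replicator dynamic, convergence, Nash equilibrium.

**JEL classification numbers:** C72, C73.

## 1 Introduction

Backwards induction demands an optimal choice at every decision node, whether or not the node is reached. Evolution demands less, since it tests a choice only as often as the opponent permits. In the Chain-Store Game (Selten, 1978), monopolists who would fight lose ground only while competitors enter. If entry dies out quickly, they survive. So the replicator dynamic need not find the backwards induction solution, and it is not obvious that it settles down at all. In general bimatrix games it may cycle forever (Hofbauer and Sigmund, 1988).

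The first main result of Cressman and Schlag (1995, Theorem 2; journal version 1998) is that it does settle down. They consider a finite two-player game with perfect information, no chance moves and no ties in either player's payoffs. They prove that each trajectory starting with all pure strategies present converges to a single Nash equilibrium. We give a simpler proof of this theorem in its full generality.

Three ingredients come from their paper, which in turn credits the method to work of Cressman (1996) on the repeated Prisoners' Dilemma. One singles out the strategies whose frequencies have infinite time integral, forms the game $\Gamma'$ made up of their paths, and compares a strategy with a version corrected by backwards induction in $\Gamma'$. Cressman and Schlag make these corrections one node at a time. They follow the resulting chains of strategies through a simultaneous induction on six statements about limits of ratios, equalities of payoffs and divergence of integrals. They then reconstruct the limit of the trajectory from the limits of ratios.

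We correct a strategy on a whole subgame at once, and prove a single inequality (Theorem 1). The inequality gives a rate of decay, and the rate shows that $\Gamma'$ cannot branch (Corollary 1). Thus the situation in which $\Gamma'$ is one path, which Cressman and Schlag present as an illustrative extreme case, is the only one that occurs. The speed of the trajectory is then integrable, and convergence is immediate (Theorem 2). No chains of intermediate strategies are needed, and we never have to decide whether a ratio of frequencies has a finite limit.

Among related work, the use of frequency ratios to study weak dominance goes back to Akin (1980); see Weibull (1995) for two populations. That the limit of an interior trajectory is a Nash equilibrium is well known (Samuelson and Zhang, 1992), and we repeat the short argument. Bhat and Bernstein (2010) use arc length systematically to prove convergence when rest points form a continuum. Xu (2016) proves that the best response dynamic converges to a Nash equilibrium component in finite generic games of perfect information. That dynamic is linked to time averages of the replicator dynamic (Hofbauer, Sorin and Viossat, 2009), whereas our concern is the trajectory itself. Cressman (2003) gives a book-length account of the subject. Our comparisons of proofs refer to the text of the 1995 paper, and none of the results just cited is assumed below.

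Section 2 states the inequality and derives convergence from it. Section 3 discusses the scope of the argument. Appendix A proves the inequality.

## 2 Convergence to Nash Equilibrium

Let $\Gamma$ be a finite two-player extensive-form game with perfect information and no chance moves. We call $\Gamma$ *generic* if, whenever two complete paths separate at a node of some player, that player receives different payoffs on them. This is the condition of no relevant ties (Battigalli, 1997). It holds under the assumption of Cressman and Schlag that each player's payoffs on different paths are all distinct.

The pure strategies are $e_1,\dots,e_m$ for player one and $f_1,\dots,f_n$ for player two. Each prescribes a choice at every node of its owner. The pair $(e_i,f_j)$ yields $A_{ij}$ to player one and $B_{ji}$ to player two. Let $M>0$ bound the difference between any two payoffs of the same player. The replicator dynamic (Taylor, 1979) on the product of simplices $\Delta^m\times\Delta^n$ is

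$$
\dot p_i=p_i\,(e_i-p)\cdot Aq,\qquad \dot q_j=q_j\,(f_j-q)\cdot Bp, \tag{1}
$$

where pure strategies are identified with unit vectors. Fix an *interior* trajectory, that is, one whose frequencies are all positive at time $0$ and therefore at all times. By (1),

$$
\frac{d}{dt}\ln\frac{p_k}{p_i}=\sum_j q_j\,(A_{kj}-A_{ij}), \tag{2}
$$

and similarly for player two.

**Example 1** *The Chain-Store Game.* Player one stays out ($O$), with payoffs $(1,3)$, or goes in ($I$). In the latter case player two fights ($F$), with payoffs $(0,0)$, or yields ($Y$), with payoffs $(2,2)$. Here

$$
\frac{d}{dt}\ln\frac{q_Y}{q_F}=2p_I,\qquad\text{so}\qquad \frac{q_F(t)}{q_Y(t)}=\frac{q_F(0)}{q_Y(0)}\exp\Big(-2\int_0^t p_I\Big).
$$

Fighting dies out exactly when $\int_0^\infty p_I=\infty$. The integral of $p_I$ is the clock by which player two learns.

The next two definitions set up such clocks in general. The first is Definition 1 of Cressman and Schlag (1995), reduced to the part we need.

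**Definition 1** *A pure strategy is* persistent *if its frequency has infinite integral over $[0,\infty)$, and* transient *otherwise. Let $r(t)$ be the sum of the frequencies of all transient strategies of both players. Let $\Gamma'$ be the game whose tree is the union of the paths played by pairs of persistent strategies, with the payoffs of $\Gamma$.*

Clearly $\int_0^\infty r<\infty$. Each player has a persistent strategy, because frequencies sum to one. If $\Gamma$ is generic then so is $\Gamma'$, and backwards induction in $\Gamma'$ selects a unique choice at each of its decision nodes. Call this profile of choices $\sigma$.

**Definition 2** *A pure strategy* allows *a node $u$ if it makes all of its owner's moves on the way to $u$. Let $x_u(t)$ and $y_u(t)$ be the total frequencies of the strategies of player one and of player two, respectively, that allow $u$. A strategy* errs *at a node $u$ of its owner in $\Gamma'$ if it is persistent, allows $u$, and differs from $\sigma$ at $u$.*

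The play of a pair of strategies passes through $u$ if and only if both allow $u$. Consequently

$$
\int_0^\infty x_u=\int_0^\infty y_u=\infty\qquad\text{for every node $u$ of }\Gamma'. \tag{3}
$$

The decay seen in Example 1 has the following general form.

**Theorem 1** *Let $\Gamma$ be generic and fix an interior trajectory. If $e_i$ errs at $u$, there are constants $C,c>0$ such that, for all large $t$,*

$$
p_i(t)\le C\,x_u(t)\exp\Big(-c\int_0^t y_u\Big). \tag{4}
$$

*If $f_j$ errs at $u$, the same holds for $q_j$ with $x_u$ and $y_u$ interchanged.*

The proof is in Appendix A. We use the theorem to show that, in the end, no strategy errs.

**Corollary 1** *If $\Gamma$ is generic, then along any interior trajectory all pairs of persistent strategies play the same path.*

**Proof.** Otherwise let $u$ be the first node at which $\Gamma'$ branches, say a node of player one. Every persistent pair passes through $u$, so every persistent strategy of player two allows $u$, and $y_u\ge 1-r$. Some persistent pair leaves $u$ by a branch that $\sigma$ does not choose, so some $e_i$ errs at $u$. Since $r$ is integrable, (4) gives $p_i(t)=O(e^{-ct})$. This contradicts the persistence of $e_i$. ■

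**Theorem 2** *In a generic finite two-player game with perfect information and no chance moves, every interior trajectory of (1) has finite length and converges to a Nash equilibrium.*

**Proof.** Write (1) as

$$
\dot p_i=p_i\sum_{k,j}p_kq_j\,(A_{ij}-A_{kj}). \tag{5}
$$

If $e_i$ is transient, then $|\dot p_i|\le Mp_i\le Mr$. If $e_i$ is persistent, then by Corollary 1 the terms with $e_k$ and $f_j$ both persistent vanish. The weights $p_kq_j$ of the other terms sum to at most $r$, so $|\dot p_i|\le Mp_i\,r\le Mr$. In the same way $|\dot q_j|\le Mr$ for all $j$. Since $r$ is integrable, the trajectory has finite length and converges to a point $(p^*,q^*)$.

Suppose that some $e_k$ earned more against $q^*$ than some $e_i$ with $p_i^*>0$. By (2), $p_k/p_i$ would tend to infinity, whereas it tends to $p_k^*/p_i^*$. Hence $p^*$ is a best reply to $q^*$. Likewise $q^*$ is a best reply to $p^*$. ■

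**Remark 1** For persistent $e_i$ the proof gives $|\frac{d}{dt}\ln p_i|\le Mr$, so $p_i^*>0$. A transient frequency is integrable, so its limit is $0$. The persistent strategies are therefore exactly those used in the limit equilibrium.

## 3 Discussion

The proof rests on a dichotomy. Either the opponent permits a node to be reached for only a finite total time, or the player's clock at that node runs forever. Nodes of the first kind are absent from $\Gamma'$, and they enter the argument only through the integrable term $r$. Within $\Gamma'$ both clocks run forever, so backwards induction takes hold from the last node to the first. At the first branching node the clock would run at the speed of real time, up to an integrable error, and this is too fast for an inferior branch to persist.

The argument uses the restriction to two players in (3), where each clock is the integral of the frequencies of a single opponent. With more players the clocks involve products of frequencies, and a product of non-integrable functions can be integrable. We make no claim about that case, or about games with chance moves. The results of Cressman and Schlag on which equilibria are stable (their Theorems 3–5) answer a separate question and are not reproved here.

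## A The Proof

**Proof** (of Theorem 1). We argue backwards through $\Gamma'$. Assume that the theorem holds at all decision nodes of $\Gamma'$ after $u$, an empty assumption if there are none. By symmetry we may take $u$ to be a node of player one. Let $e_i$ err at $u$.

Let $e_k$ follow $\sigma$ at $u$ and at all later nodes of player one in $\Gamma'$, and agree with $e_i$ elsewhere. Then $e_k$ allows $u$, so $p_k\le x_u$. To estimate (2), sort the strategies $f_j$ into three classes.

(a) *$f_j$ does not allow $u$.* Play never reaches a node at which $e_k$ and $e_i$ differ, so $A_{kj}=A_{ij}$.

(b) *$f_j$ allows $u$, is persistent, and errs at no node after $u$.* For a node $w$ of $\Gamma'$, let $V(w)$ be player one's payoff when $\sigma$ is followed from $w$. The play of $(e_k,f_j)$ reaches $u$ and then follows $\sigma$, so $A_{kj}=V(u)$. The play of $(e_i,f_j)$ also reaches $u$, and it stays in $\Gamma'$ because both strategies are persistent. Along this play $V$ falls strictly at $u$, by genericity. Afterwards it does not rise at player one's moves, and it is unchanged at player two's moves, which follow $\sigma$. Hence $A_{ij}<V(u)=A_{kj}$. Choose $\delta>0$ with $A_{kj}-A_{ij}\ge\delta$ throughout this finite class.

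(c) *$f_j$ allows $u$, and either is transient or errs at some node $w$ after $u$.* In the second case the induction hypothesis and (3) give $q_j/y_w\to0$, and $y_w\le y_u$. So the total frequency $h$ of this class satisfies $h\le r+o(y_u)$ as $t\to\infty$.

Class (b) has total frequency $y_u-h$. By (2), for all large $t$,

$$
\frac{d}{dt}\ln\frac{p_k}{p_i}\;\ge\;\delta\,(y_u-h)-Mh\;\ge\;\frac{\delta}{2}\,y_u-(\delta+M)\,r .
$$

Since $r$ is integrable, integration gives a constant $K$ such that

$$
\ln\frac{p_k(t)}{p_i(t)}\;\ge\;\frac{\delta}{2}\int_0^t y_u-K
$$

for all large $t$. As $p_k\le x_u$, this proves (4) with $c=\delta/2$ and $C=e^K$. ■
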